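# A Short Proof of Quadratic Convergence for Newton's Method in Optimal Semiconductor Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Hinze and Pinnau on the local quadratic convergence of Newton's method for doping design in the stationary drift diffusion model. The hypotheses are theirs: a separated cost, data with locally Lipschitz second derivatives and, at the minimizer, an invertible linearized state operator, definiteness conditions on the cost and a small state derivative of the cost. The proof rests on one exact formula for the Newton error. It uses neither second derivatives of the doping-to-state map or of the reduced cost, nor a general convergence theorem for Newton's method.

**Key words.** Semiconductor design, drift diffusion, optimal control, reduced Hessian, Newton's method.

**AMS(MOS) subject classification.** 49K20, 49M15, 65K10.

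## 1 Introduction

The current through a semiconductor device can be adjusted by changing its doping profile. With the drift diffusion model as state system, the search for a good profile becomes an optimal control problem [HP02, BP03]. Hinze and Pinnau proposed to eliminate the state and apply Newton's method to the reduced cost $\hat Q$. Their main result [HP05, Theorem 4.2] is that, for smooth data and a separated cost, this iteration converges quadratically near a minimizer. At the minimizer they require an invertible linearized state operator, a cost Hessian which is semi-definite in the state and coercive in the control, and a small state derivative of the cost.

Their proof follows a pattern also found in flow control [HK01]. The implicit function theorem transfers second order smoothness to the doping-to-state map, and the reduced Hessian $H$ used by the algorithm is identified with $\hat Q''$. Coercivity and Lipschitz continuity of $H$ then allow an appeal to the Newton–Kantorovich or Newton–Mysovskii theorem [Deu04]. The shortest version we know combines the computation of $\hat Q''$ in [HPUU09, Section 1.6] with the textbook local estimate for Newton's method [Kel95].

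Related analyses also differentiate the reduced problem at least twice. Goodman [Goo85] differentiates a basis of the tangent space of the constraint. Sprecher's direct proof on manifolds [Spr16] uses three derivatives of the objective. The recent optimal control results in [CM25, FZ26] assume or establish second order smoothness of the reduced cost.

Here we prove the theorem without this second differentiation. We fix the Lagrange multiplier at its optimal value. The reduced gradient then becomes the product of a Lipschitz factor and a factor which vanishes at the minimizer, and only the latter has to be differentiated. This yields the error formula (4.3), which replaces three steps of the usual proof: second order differentiability of the state, the identity $\hat Q''=H$, and the convergence theorem for Newton's method.

The ingredients are known. Inserting the optimal multiplier into a reduced gradient is a device from the analysis of reduced Hessian SQP methods, see [NO85, BN91]. The integral form of the error is modeled on the textbook estimate [Kel95]. The coercivity estimate in Section 3.2 is that of [HK01, HP05], and we include its proof. Our contribution is the shorter route to the theorem. Apart from elementary calculus in Banach spaces, it uses only the $C^1$ implicit function theorem and the Lax–Milgram lemma.

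As in [HP05], invertibility of the linearized state operator is a hypothesis. In the function spaces of that paper it can hold only in one space dimension. Remark 4.3 explains this and shows that the proof also applies in spaces without this obstruction.

The rest of this section describes the state system. Section 2 introduces the design problem and its reduction, Section 3 contains the optimality conditions, and Section 4 the convergence theorem.

### 1.1 The Drift Diffusion Equations

In scaled form, the carrier densities $n,p$, the current densities $J_n,J_p$ and the potential $V$ of a device with doping profile $C$ satisfy

$$
\begin{aligned}
J_n&=\nabla n+n\nabla V, & \operatorname{div}J_n&=R(n,p),\\
J_p&=-(\nabla p-p\nabla V), & \operatorname{div}J_p&=-R(n,p),\\
-\lambda^2\Delta V&=n-p-C
\end{aligned}
\tag{1.1}
$$

in $\Omega$. Here $\lambda>0$ is the Debye length and $R$ the recombination–generation rate. On the contacts $\Gamma_D$ one prescribes $(n,p,V)=(n_D,p_D,V_D)$. On the insulating boundary $\Gamma_N$ the normal components of $J_n$, $J_p$ and $\nabla V$ vanish.

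We say that a map is of class $C^{2,1}$ if it is twice Fréchet differentiable with a locally Lipschitz second derivative. We assume the following.

- **B.1** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain, and $\partial\Omega$ is the disjoint union of the measurable sets $\Gamma_D$ and $\Gamma_N$.
- **B.2** $n_D,p_D,V_D\in H^1(\Omega)\cap L^\infty(\Omega)$, and a reference profile $\bar C\in H^1(\Omega)$ is given.
- **B.3** $R:\mathbb R^2\to\mathbb R$ is of class $C^{2,1}$.

These conditions hold in the setting A.1–A.4 of [HP05]. Boundedness of the Dirichlet data is implicit there, since the states are measured in $L^\infty$.

### 1.2 Smoothness of the State System

Let $\mathcal C_0=\{\phi\in H^1(\Omega):\phi|_{\Gamma_D}=0\}$ and set

$$
X_0=[L^2(\Omega)]^{2d}\times[\mathcal C_0\cap L^\infty(\Omega)]^3,
\qquad
Z=[L^2(\Omega)]^{2d}\times W^3 .
$$

The intersection carries the sum of the $H^1$ and $L^\infty$ norms. The test space $W$ may be any closed subspace of $H^1(\Omega)$. This covers both $W=H^1(\Omega)$, as written in [HP05], and $W=\mathcal C_0$, which gives the usual weak form of (1.1).

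States and controls range over the affine spaces

$$
x=(J_n,J_p,n,p,V)\in X=(0,0,n_D,p_D,V_D)+X_0,
\qquad
C\in\mathcal C=\bar C+\mathcal C_0 .
$$

We write $y=(x,C)$. Derivatives with respect to $y$ act on $Y_0=X_0\times\mathcal C_0$, normed by $\|(v,h)\|=\|v\|+\|h\|$. With $\langle\operatorname{div}J,w\rangle=-\int_\Omega J\cdot\nabla w$ and $\Delta=\operatorname{div}\nabla$, the state operator $e:X\times\mathcal C\to Z^*$ is

$$
e(x,C)=\begin{pmatrix}
J_n-\nabla n-n\nabla V\\
J_p+\nabla p-p\nabla V\\
\operatorname{div}J_n-R(n,p)\\
\operatorname{div}J_p+R(n,p)\\
-\lambda^2\Delta V-n+p+C
\end{pmatrix}.
\tag{1.2}
$$

**Lemma 1.1.** *Under B.1–B.3 the operator $e$ is of class $C^{2,1}$, and $e_C$ is constant.*

*Proof.* The control enters only as an additive linear term. Since $\|n\nabla V\|_{L^2}\le\|n\|_\infty\|\nabla V\|_{L^2}$, and likewise for $p$, all terms except $R(n,p)$ are bounded linear or bounded bilinear.

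For $a,b$ in a bounded subset of $[L^\infty(\Omega)]^2$, B.3 and the pointwise Taylor formula give

$$
\begin{aligned}
\|R(a+b)-R(a)-R'(a)b\|_\infty+\|R'(a+b)-R'(a)-R''(a)b\|_\infty&\le c\|b\|_\infty^2,\\
\|R''(a+b)-R''(a)\|_\infty&\le c\|b\|_\infty .
\end{aligned}
$$

Hence $a\mapsto R(a)$ is of class $C^{2,1}$ with values in $L^\infty(\Omega)$, and therefore with values in $W^*$. ∎

## 2 The Design Problem

We consider

$$
\min_{X\times\mathcal C}Q(x,C)\quad\text{subject to}\quad e(x,C)=0 .
\tag{2.1}
$$

Typically $Q$ is a misfit in the contact currents plus a penalty on $\nabla(C-\bar C)$. Fix a local solution $y^*=(x^*,C^*)$ and assume:

- **B.4** $Q(x,C)=Q_1(x)+Q_2(C)$ is of class $C^{2,1}$.
- **B.5** $e_x(y^*):X_0\to Z^*$ has a bounded inverse.
- **B.6** There is $\gamma>0$ such that $Q_{xx}(y^*)(v,v)\ge0$ and $Q_{CC}(y^*)(h,h)\ge\gamma\|h\|^2$ for all $(v,h)\in Y_0$. With $\kappa=\|e_x(y^*)^{-1}e_C\|$, the derivative $Q_x(y^*)$ is so small that

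$$
\beta:=\gamma-\kappa^2\,\|e_{xx}(y^*)\|\,\|e_x(y^*)^{-1}\|\,\|Q_x(y^*)\|>0 .
\tag{2.2}
$$

**Remark 2.1.** B.4 and B.5 follow from A.5 and A.6 of [HP05]. B.6 consists of the further hypotheses of Theorems 3.3 and 4.2 there. As in their proofs, positive definiteness means coercivity. Condition (2.2) is their smallness condition with the constant written out.

We use the implicit function theorem in the following form [Zei86, Theorem 4.B]. Suppose that a $C^1$ map $F(a,b)$ between Banach spaces vanishes at $(a_0,b_0)$, and that $F_a(a_0,b_0)$ has a bounded inverse. Then there are open neighborhoods of $a_0$ and $b_0$ such that, for each $b$ in the second, $F(\cdot,b)$ has exactly one zero $a(b)$ in the first. Moreover, $b\mapsto a(b)$ is $C^1$.

Applied to $e$, this gives neighborhoods $\mathcal U_x$ of $x^*$ and $\mathcal U$ of $C^*$, and a $C^1$ map $y(C)=(x(C),C)$ on $\mathcal U$, where $x(C)$ is the only solution of $e(x,C)=0$ in $\mathcal U_x$. Since invertible operators form an open set, we may shrink $\mathcal U$ so that $e_x(y(C))$ is invertible throughout. Differentiating $e(y(C))=0$ shows that

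$$
T(C):=y'(C)=\begin{bmatrix}-e_x(y(C))^{-1}e_C\\ \mathrm{Id}\end{bmatrix}.
\tag{2.3}
$$

The reduced cost and the Lagrangian are

$$
\hat Q(C)=Q(y(C)),\qquad \mathcal L(y,\zeta)=Q(y)+\langle e(y),\zeta\rangle\quad(\zeta\in Z).
$$

We denote adjoint operators by $\top$. As $Z$ is reflexive, the adjoint equation $\mathcal L_x(y(C),\zeta)=0$ has the unique solution

$$
\xi(C)=-e_x(y(C))^{-\top}Q_x(y(C))\in Z .
\tag{2.4}
$$

Put $\xi^*=\xi(C^*)$, and define

$$
M(C,\zeta)=\mathcal L_{yy}(y(C),\zeta)\,T(C),
\qquad
H(C)=T(C)^\top M(C,\xi(C)).
\tag{2.5}
$$

Thus $M(C,\zeta):\mathcal C_0\to Y_0^*$, and $H(C):\mathcal C_0\to\mathcal C_0^*$ is the reduced Hessian of [HP05, (4.3)].

**Lemma 2.2.** *Under B.1–B.5 the maps $T$, $\xi$, $M$ and $H$ are locally Lipschitz.*

*Proof.* Every $C^1$ map is locally Lipschitz. This applies to $y(\cdot)$, $e_x$ and $Q_x$, to operator inversion, and to bounded linear and bilinear operations. The maps $e_{yy}$ and $Q_{yy}$ are locally Lipschitz by Lemma 1.1 and B.4. The expressions (2.3)–(2.5) are compositions of these maps. ∎

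## 3 First-order and Second-order Conditions

### 3.1 The First-order Condition

The reduced gradient can be computed with an arbitrary multiplier.

**Lemma 3.1.** *Under B.1–B.5,*

$$
\hat Q'(C)=T(C)^\top\mathcal L_y(y(C),\zeta)\qquad\text{for all }C\in\mathcal U,\ \zeta\in Z .
\tag{3.1}
$$

*Moreover, $\mathcal L_y(y^*,\xi^*)=0$.*

*Proof.* Since $e(y(C))=0$, we have $\hat Q(C)=\mathcal L(y(C),\zeta)$ for each fixed $\zeta$, and (3.1) is the chain rule. By (2.4), $\mathcal L_x(y^*,\xi^*)=0$. So (2.3) and (3.1) give $\mathcal L_C(y^*,\xi^*)=\hat Q'(C^*)$, which vanishes because $C^*$ is a local minimizer of $\hat Q$. ∎

### 3.2 The Second-order Condition

**Proposition 3.2.** *Under B.1–B.6, $\langle H(C^*)h,h\rangle\ge\beta\|h\|^2$ for all $h\in\mathcal C_0$.*

*Proof.* Write $T(C^*)h=(v,h)$, so that $\|v\|\le\kappa\|h\|$. Since $Q$ is separated and $e_C$ is constant,

$$
\begin{aligned}
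\langle H(C^*)h,h\rangle
&=Q_{xx}(y^*)(v,v)+Q_{CC}(y^*)(h,h)+\langle e_{xx}(y^*)(v,v),\xi^*\rangle\\
&\ge\big(\gamma-\kappa^2\|e_{xx}(y^*)\|\,\|\xi^*\|\big)\|h\|^2 .
\end{aligned}
$$

Now insert $\|\xi^*\|\le\|e_x(y^*)^{-1}\|\,\|Q_x(y^*)\|$ from (2.4). ∎

**Remark 3.3.** The kernel of $e_y(y^*)$ is the range of $T(C^*)$, and $\|T(C^*)\|\le1+\kappa$. Hence $\mathcal L_{yy}(y^*,\xi^*)$ is coercive on this kernel with constant $\beta/(1+\kappa)^2$. This recovers [HP05, Theorem 3.3].

## 4 Convergence of Newton's Method for the Reduced Problem

Starting from $C^0$, Algorithm 1 of [HP05] computes

$$
x^k=x(C^k),\qquad H(C^k)\,(C^{k+1}-C^k)=-\hat Q'(C^k),\qquad k=0,1,2,\dots
\tag{4.1}
$$

The algorithm evaluates the gradient by (3.1) with $\zeta=\xi(C^k)$. In the proof we choose $\zeta=\xi^*$ instead.

**Theorem 4.1** (Hinze and Pinnau [HP05, Theorem 4.2]). *Let $y^*=(x^*,C^*)$ be a local solution of (2.1), and assume B.1–B.6. Then there are an open ball $\mathcal U_C\subset\mathcal U$ centered at $C^*$ and constants $K,\tau>0$ with the following property. For every $C^0\in\mathcal U_C$ the iteration (4.1) is well defined, the pairs $(x^k,C^k)$ stay in $\mathcal U_x\times\mathcal U_C$ and converge to $(x^*,C^*)$, and*

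$$
\|C^{k+1}-C^*\|\le K\|C^k-C^*\|^2,
\qquad
\|x^k-x^*\|\le\tau\|C^k-C^*\| .
$$

*Proof.* By Lemma 2.2 and Proposition 3.2 there are $\tau,\ell>0$ such that, for all $C,\tilde C$ in a small ball $\mathcal U_C\subset\mathcal U$ centered at $C^*$ and all $h\in\mathcal C_0$,

$$
\begin{gathered}
\langle H(C)h,h\rangle\ge\tfrac\beta2\|h\|^2,\qquad \|T(C)\|\le\tau,\\
\|M(C,\xi(C))-M(\tilde C,\xi^*)\|\le\ell\,\big(\|C-\tilde C\|+\|C-C^*\|\big).
\end{gathered}
\tag{4.2}
$$

Set $K=3\tau\ell/\beta$ and reduce the radius of $\mathcal U_C$, if necessary, to at most $1/(2K)$.

The Lax–Milgram lemma states that a bounded operator from a Hilbert space to its dual which is coercive with constant $c>0$ has an inverse of norm at most $1/c$. So for $C\in\mathcal U_C$ we have $\|H(C)^{-1}\|\le2/\beta$, and the next iterate $C^+=C-H(C)^{-1}\hat Q'(C)$ exists.

Put $u=C-C^*$ and $C_t=C^*+tu$. The $C^1$ curve $t\mapsto\mathcal L_y(y(C_t),\xi^*)$ has derivative $M(C_t,\xi^*)u$, and it vanishes at $t=0$ by Lemma 3.1. Hence (3.1) with $\zeta=\xi^*$ reads

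$$
\hat Q'(C)=T(C)^\top\int_0^1M(C_t,\xi^*)\,u\,dt .
$$

Since $H(C)(C^+-C^*)=H(C)u-\hat Q'(C)$, definition (2.5) gives the error formula

$$
H(C)\,(C^+-C^*)=T(C)^\top\int_0^1\big[M(C,\xi(C))-M(C_t,\xi^*)\big]u\,dt .
\tag{4.3}
$$

By (4.2) the bracket has norm at most $\ell(2-t)\|u\|$. Therefore

$$
\|C^+-C^*\|\le\frac2\beta\cdot\tau\cdot\frac{3\ell}2\,\|u\|^2=K\|u\|^2\le\tfrac12\|u\| .
$$

By induction the iterates stay in $\mathcal U_C$ and converge quadratically to $C^*$. The states $x(C^k)$ lie in $\mathcal U_x$ by the construction of $x(\cdot)$. Their error bound follows from the mean value inequality, because $\|y'\|=\|T\|\le\tau$ on $\mathcal U_C$. ∎

**Remark 4.2.** Lemmas 1.1, 2.2 and 3.1 and Proposition 3.2 have counterparts in the usual proof. The saving comes after them. To compute $\hat Q''$ one has to differentiate $T$ or $\xi$, that is, the solution of the linearized or of the adjoint drift diffusion system. In (4.3) both are only evaluated. Deriving and estimating (4.3) takes about as much work as the textbook Newton estimate alone, which in the usual proof can begin only after $\hat Q''=H$ has been established.

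**Remark 4.3** (The function spaces). We have kept the spaces of [HP05] in order to prove the theorem as stated there. In these spaces B.5 cannot hold for $d\ge2$. Indeed, $H_0^1$ of a ball then does not embed into $L^\infty$, so there are $\phi_j\in C_c^\infty(\Omega)$ with disjoint supports, $\|\phi_j\|_\infty=1$ and $\|\phi_j\|_{H^1}\le2^{-j}$. The uncountably many sums $\sum_{j\in I}\phi_j$, $I\subset\mathbb N$, have mutual distance at least one in $\mathcal C_0\cap L^\infty(\Omega)$. Thus $X_0$ is not separable, whereas $Z^*$ is.

The proof does not depend on this choice of spaces. Let $2\le q<\infty$ and $1/q+1/q'=1$, and keep the control space. Replace $L^2$ and $H^1$ by $L^q$ and $W^{1,q}$ for the states and the Dirichlet data, and by $L^{q'}$ and $W^{1,q'}$ in $Z$. Then $Z$ is still reflexive. Lemma 1.1 remains valid, because $\|n\nabla V\|_{L^q}\le\|n\|_\infty\|\nabla V\|_{L^q}$ and because the embeddings $H^1\hookrightarrow L^3$ and $W^{1,q'}\hookrightarrow L^{3/2}$ make $e_C$ bounded. All other proofs are unchanged, so Theorem 4.1 holds with B.1–B.6 read in these spaces. For $q>d$ the state space is separable and the obstruction above disappears. Whether B.5 holds for a given device is a separate question, which we do not address.
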